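# The Transient Regret of Generalized Kernelized Bandits: A Sharp Decoupling Inequality and Stretched-Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the transient term in the regret of *generalized kernelized bandits* (GKBs) can be reduced. For logistic rewards and RKHS norm at most $B$, the bound of Metelli, Drago, and Mussi (2025) adds to the leading term $\widetilde O(\gamma_T\sqrt{T/\kappa_*})$ a term proportional to an index $\kappa_{\mathcal X}$, which can be as large as $e^B$. We show that the true price of the non-linearity is a *stretched* exponential. Over the kernels with eigendecay $\Lambda j^{-\beta}$, the worst-case optimal transient is
$$\exp\Big((c_\beta+o(1))\,(\Lambda B^2)^{1/(\beta+1)}\Big),\qquad B\to\infty,$$
with an explicit constant $c_\beta$. We obtain the exponent, with its constant, for every eigendecay that is at least polynomial. The lower bound holds for all learners on one fixed continuous kernel on $[0,1]$. The upper bound rests on a sharp dimension-free decoupling inequality and is attained by an algorithm that keeps the leading term. We also exhibit two stationary kernels with the same eigenvalues whose transients are, respectively, polynomial and stretched exponential.

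**Keywords:** kernelized bandits, logistic bandits, lower bounds, transient regret

## 1 Introduction

Bandit problems with many decisions are learnable only when the rewards share some structure. *Generalized linear bandits* (Filippi et al., 2010) pass a linear function through a non-linear inverse link $\mu$, while *kernelized bandits* (Srinivas et al., 2010) take the expected reward from a reproducing kernel Hilbert space (RKHS). Metelli et al. (2025) combine the two in *generalized kernelized bandits* (GKBs), where decision $x$ has expected reward $\mu(f^*(x))$ and $\|f^*\|\le B$. For logistic rewards, up to logarithms and powers of $B$, their regret bound for `GKB-UCB` reads
$$\underbrace{\gamma_T\sqrt{T/\kappa_*}}_{\text{permanent}}\;+\;\underbrace{\kappa_{\mathcal X}\,\gamma_T^2}_{\text{transient}}.\tag{1}$$
Here $\gamma_T$ is the maximal information gain, $\kappa_*$ is the inverse slope of $\mu$ at the optimal decision, and $\kappa_{\mathcal X}$ is the largest inverse slope over all decisions. They leave lower bounds to future work.

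Since $\kappa_{\mathcal X}$ can reach $e^B$, bound (1) may be vacuous for exponentially many rounds. In the linear case, such a delay is known to be necessary when the dimension grows with $B$ (Dong et al., 2019; Jun et al., 2021). A fixed kernel is different. It has infinitely many directions, but they shrink at a rate set by its eigenvalues, so hiding the optimum in more directions costs more norm. In this work, we resolve this trade-off, including the constant in the exponent. For polynomial eigendecay, the factor $\kappa_{\mathcal X}$ can always be replaced by $e^{o(B)}$, and it cannot in general be replaced by a power of $B$.

**Outline and Contributions.**

- In Section 3, we define the *transient cost* of a kernel, its *decoupling index* $\kappa_k(B)$, and the *spectral exponent* $H_{\boldsymbol\lambda}(B)$ of an eigendecay $\boldsymbol\lambda$.
- In Section 4, we describe `Screen-UCB`, which certifies a decision before playing it optimistically.
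- In Section 5, we explain why existing bounds do not settle the question, and we prove the decoupling inequality $\kappa_k(B)\le 2e^{H_{\boldsymbol\lambda}(B)}$.
- In Section 6, we show that `Screen-UCB` keeps the permanent term of (1). Its transient is $\min\{\kappa_k(B),\kappa_{\mathcal X}\}\,\mathrm{poly}(B)$ and does not grow with $T$.
- In Section 7, we prove the matching lower bound. This gives our main result (Theorem 7.2): the worst-case transient cost is $e^{(1+o(1))H_{\boldsymbol\lambda}(B)}$.

All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $u\sim v$ for $u/v\to1$. The letter $C$ denotes a universal constant that may change from line to line.

**Reproducing Kernel Hilbert Space.** Let $k$ be a kernel on a set $\mathcal X$, with RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We set $\mathcal F=\{f\in\mathcal H:\|f\|\le B\}$.

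**Information Gain.** We fix the regularization to $1$ and let
$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\Big(I+\sum_{s\le n}\phi(x_s)\phi(x_s)^\top\Big).$$

**Covariance Operators.** An *eigendecay* is a positive non-increasing sequence $\boldsymbol\lambda=(\lambda_j)_{j\ge1}$ with $\sum_j\lambda_j\le1$. For a finitely supported distribution $\nu$ on $\mathcal X$, let $\sigma_1(\nu)\ge\sigma_2(\nu)\ge\cdots$ be the eigenvalues of $\Sigma_\nu=\mathbb E_{x\sim\nu}[\phi(x)\phi(x)^\top]$. We denote by $\mathcal K(\boldsymbol\lambda)$ the class of kernels, on arbitrary sets, such that
$$\sum_{j>J}\sigma_j(\nu)\le\sum_{j>J}\lambda_j\qquad\text{for all }\nu\text{ and all }J\ge0.\tag{2}$$
By Ky Fan's principle, the left side is at most the trace of $\Sigma_\nu$ on the orthogonal complement of any $J$-dimensional subspace. Hence $\mathcal K(\boldsymbol\lambda)$ contains every kernel $\sum_j\lambda_je_j(x)e_j(x')$ with $|e_j|\le1$. Up to scaling, this is the usual eigendecay assumption (Vakili et al., 2021).

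**Logistic Model.** Throughout, $\mu(a)=1/(1+e^{-a})$, so that $\dot\mu(a)=\mu(a)\mu(-a)$. The function $\log\mu$ is increasing and $1$-Lipschitz. We write $p_a$ for the Bernoulli mass function with mean $\mu(a)$.

## 3 The Transient Cost of a Kernel

We first state the problem (Section 3.1) and then introduce the quantities that govern it (Section 3.2).

### 3.1 Problem Formulation

**Setting.** The learner knows $k$ and $B$, but not $f^*\in\mathcal F$. In round $t$, it selects $x_t\in\mathcal X$, possibly at random, and observes $y_t\sim p_{f^*(x_t)}$. Let $f^*_{\max}=\sup_xf^*(x)$ and
$$\mu_*=\mu(f^*_{\max}),\qquad\kappa_*=\frac1{\dot\mu(f^*_{\max})},\qquad\kappa_{\mathcal X}=\sup_{x\in\mathcal X}\frac1{\dot\mu(f^*(x))}.$$

**Regret.** The regret is $R(T)=\sum_{t\le T}(\mu_*-\mu(f^*(x_t)))$. To isolate the transient without committing to a rate for the permanent term, we allow the latter to be a fixed fraction of $T/\kappa_*$.

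**Definition 3.1 (Transient Cost).** $\mathfrak T(k,B)$ is the infimum of the numbers $Q\ge0$ for which some learner guarantees the following. For every $f^*\in\mathcal F$, with probability at least $3/4$,
$$R(T)\le\frac{T}{4\kappa_*}+Q\qquad\text{for all }T\ge1.$$

For example, a guarantee $P\sqrt{T/\kappa_*}+Q$ implies $\mathfrak T(k,B)\le P^2+Q$.

**Assumptions.** We work under two assumptions.

**Assumption 1 (Normalization).** $B\ge1$ and $0<\sup_xk(x,x)\le1$.

**Assumption 2 (Sublinear Information Gain).** There are $A\ge1$ and $\alpha\in(0,1)$ such that $\gamma_n\le An^\alpha$ for all $n$.

Assumption 2 holds whenever (1) is sublinear in $T$. If $\lambda_j=O(j^{-\beta})$ with $\beta>1$, it holds uniformly over $\mathcal K(\boldsymbol\lambda)$ with $\alpha=1/\beta$ (Lemma C.2).

### 3.2 Problem Characterization

**Decoupling Index.** Let $(f,x)$ be a finitely supported random pair in $\mathcal F\times\mathcal X$, and let $(f',x')$ be an independent copy. We define
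$$\kappa_k(B)=\sup\left\{\frac{m}{\mathbb E\,\mu(f(x'))}\;:\;0<m\le\tfrac12,\ \ \mu(f(x))\ge m\text{ a.s.}\right\},\tag{3}$$
where the supremum is over $m$ and the law of $(f,x)$. The index measures how much reward is lost when a decision suited to $f$ is exchanged for one suited to an independent copy of $f$. Taking $f=0$ gives $\kappa_k(B)\ge1$, and $|f(x)|\le B$ gives $\kappa_k(B)\le e^B$.

**Spectral Exponent.** For $\rho\in[0,1)$, let $\iota(\rho)=-\frac12\log(1-\rho^2)$. We define
$$\Psi(u)=\min_{0\le\rho<1}\Big\{\frac u2(1-\rho)^2+\iota(\rho)\Big\},\qquad H_{\boldsymbol\lambda}(B)=\inf_{\tau>0}\Big\{\frac{B^2}{2\tau}+\sum_{j\ge1}\Psi(\tau\lambda_j)\Big\}.\tag{4}$$

**Lemma 3.2.** *The following hold, with limits taken as $B\to\infty$.*

*(i) $\frac15\log(1+u)\le\Psi(u)\le\frac12\log(1+u)$ for $u\ge0$, and $H_{\boldsymbol\lambda}(B)/\log B\to\infty$.*

*(ii) If $\lambda_j\sim\Lambda j^{-\beta}$ with $\beta>1$, then $H_{\boldsymbol\lambda}(B)\sim c_\beta(\Lambda B^2)^{1/(\beta+1)}$, where*
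$$c_\beta=\frac{\beta+1}{\beta}\Big(\frac{\beta I_\beta^{\beta}}2\Big)^{\frac1{\beta+1}},\qquad I_\beta=\frac{\beta}{\beta-1}\int_0^1\Big(\frac{\rho}{1+\rho}\Big)^{1-\frac1\beta}(1-\rho)^{\frac2\beta-1}\,d\rho .$$

*(iii) If $\lambda_j\sim\Lambda e^{-aj}$ with $a>0$, then $H_{\boldsymbol\lambda}(B)\sim(\log B)^2/(2a)$.*

For instance, $c_2\approx1.565$. By part (i), $H_{\boldsymbol\lambda}$ is within a constant factor of the best trade-off between $B^2/\tau$ and an information gain at horizon $\tau$. The exact constant requires $\Psi$ in place of the logarithm.

## 4 `Screen-UCB`: Algorithm

The algorithm maintains a confidence set and an integer *level* $\ell\le0$. It plays optimistically only when it can certify that the chosen decision has value above $\ell-1$. Its purpose is to establish the optimal rate, and it is not computationally efficient.

**Confidence Sets.** Fix $\delta\in(0,1/4]$ and let
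$$\epsilon_n=4B\sqrt{\gamma_n/n},\qquad L_n=5\gamma_n+\log(2n^2/\delta),\qquad\mathcal N=\{n\ge1:\epsilon_n\le1/8\}.$$
By Lemma C.1, $\mathcal F$ has a sup-norm $\epsilon_n$-net $\mathcal G_n$ with $\log|\mathcal G_n|\le5\gamma_n$. Let $\Pi_nf$ be an element of $\mathcal G_n$ nearest to $f$.

We compare the elements of a net with robust likelihood-ratio tests (Huber, 1965; Birgé, 1983). Take $g,h\in\mathcal G_n$ and a round $s$ with $|g(x_s)-h(x_s)|>2\epsilon_n$. Move $g(x_s)$ and $h(x_s)$ towards each other by $\epsilon_n$ each, and call the results $a_s$ and $b_s$. Summing over such rounds only, set
$$S^n_t(g,h)=\frac12\sum_{s<t}\log\frac{p_{b_s}(y_s)}{p_{a_s}(y_s)}.$$
Note that $S_t^n(h,g)=-S_t^n(g,h)$. The confidence sets, which decrease with $t$, are
$$\mathcal C_t=\{f\in\mathcal F:\ S^n_s(\Pi_nf,h)\le L_n\ \text{ for all }s\le t,\ n\in\mathcal N,\ h\in\mathcal G_n\}.$$

**Screening.** Let $n_0=\min\mathcal N$. We build a finite pool $\mathcal P_\ell$ for each level. For every pair $(g,g')\in\mathcal G_{n_0}^2$, we put in $\mathcal P_\ell$ one decision $x$ with $g(x)\ge\ell+\frac78$ and $g'(x)\le\ell-\frac78$, if there is one. The *open* decisions are
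$$\mathcal U_t(\ell)=\{x\in\mathcal P_\ell:\ f(x)\ge\ell+\tfrac12\text{ and }f'(x)\le\ell-\tfrac12\text{ for some }f,f'\in\mathcal C_t\}.$$

> **Algorithm 1: `Screen-UCB`.** Start with $\ell=0$. In round $t$, play arbitrarily if $\mathcal C_t=\emptyset$. Otherwise:
>
> 1. *Screening.* If $\mathcal U_t(\ell)\ne\emptyset$, play a uniformly random element of $\mathcal U_t(\ell)$ and end the round.
> 2. *Optimism.* Choose $(\widetilde f_t,x_t)\in\mathcal C_t\times\mathcal X$ with $\widetilde f_t(x_t)\ge\sup_{f\in\mathcal C_t,\,x\in\mathcal X}f(x)-2^{-t}$. If $\widetilde f_t(x_t)\ge\ell+1$, play $x_t$ and end the round.
> 3. Set $\ell\leftarrow\ell-1$ and return to step 1.

Since $\widetilde f_t\ge-B$, at most $B+3$ levels are ever visited. Step 1 is a form of disagreement-based sampling (Cohn et al., 1994). Separate exploration stages are also used by Faury et al. (2022) for logistic bandits and by Rajaraman et al. (2023) for ridge bandits.

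## 5 Challenges and New Technical Tools

We review what existing bounds say about the transient (Section 5.1) and then state the inequality that determines its size (Section 5.2).

### 5.1 Limitations of Existing Bounds

**Upper Bounds.** Faury et al. (2020) moved the worst-case inverse slope into a second-order term. Abeille et al. (2021) showed that this term depends on the geometry of the decision set and can be much smaller on the Euclidean ball. The Hilbert-space bounds of Metelli et al. (2025) and Akhavan et al. (2025) keep a factor $\kappa_{\mathcal X}$ or $e^B$. A worst-case inverse slope also appears in the bound of Ben Yahmed et al. (2026) for preference feedback. In these bounds, faster eigendecay reduces the information gain but leaves the exponential factor unchanged.

**Lower Bounds.** Scarlett et al. (2017) and Ma and Scarlett (2026) treat kernelized bandits without a link function. For logistic rewards, Dong et al. (2019) hide the optimum among exponentially many decisions in $\mathbb R^d$. Jun et al. (2021) refine this construction for pure exploration, with a dimension at least of order $B$. Bakhtiari et al. (2025) give a lower bound on the eluder dimension that is exponential in $\min\{B,d\}$. These constructions change the feature space as $B$ grows, and Theorem 5.1 shows that their rate cannot hold for a fixed kernel satisfying Assumption 2.

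### 5.2 A Sharp Dimension-Free Decoupling Inequality

**Theorem 5.1 (Decoupling Inequality).** *Let $(f,x)$ be a finitely supported random pair in $\mathcal F\times\mathcal X$ with $\mu(f(x))\ge m$ almost surely. Let $\nu$ be the law of $x$, and let $(f',x')$ be an independent copy. For every $\tau>0$,*
$$\mathbb E\,\mu(f(x'))\ge\frac m2\exp\Big(-\frac{B^2}{2\tau}-\sum_j\Psi(\tau\sigma_j(\nu))\Big).\tag{5}$$
*Consequently, $\kappa_k(B)\le2e^{H_{\boldsymbol\lambda}(B)}$ for every $k\in\mathcal K(\boldsymbol\lambda)$. Moreover, every kernel satisfying Assumption 1 has*
$$\kappa_k(B)\le2\exp\Big(\inf_{n\ge1}\Big\{\frac{B^2}{2n}+3\gamma_n\Big\}\Big).$$

Under Assumption 2, the last bound is $\exp(O(B^{2\alpha/(1+\alpha)}))$. The proof merges $f$ and $\phi(x)$ into a single random vector $Z$. It bounds the left side of (5) from below by the Gaussian energy of $Z$, and then bounds that energy using second moments only (Appendix A).

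**Related Inequalities.** The closest earlier result is due to Dong et al. (2019). Through a Turán-type argument, they bound the probability that an independently drawn optimal decision has non-negative value, in terms of their *fragility dimension*. The index (3) is a norm-dependent analogue of the inverse of that probability. The fragility dimension can be arbitrarily large already in $\mathbb R^3$, whereas (3) is controlled by the spectrum. Adding a point to its supporting direction goes back to Minty (1962) and underlies the polytope approximation of Dudley (1974). Our energy bound uses positive definiteness in the spirit of linear programming bounds; see Cohn and de Courcy-Ireland (2018) for Gaussian energy under a density constraint.

## 6 `Screen-UCB`: Regret Analysis

We first show that every function in $\mathcal C_t$ agrees with $f^*$ on the past decisions, at all scales simultaneously. Let $q_s$ be the conditional law of $x_s$ given the past, and define
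$$\mathsf d_n(a,b)=\mu(a\vee b)\,\mu(-(a\wedge b))\,\min\{1,(a-b)^2\}\,\mathbf 1\{|a-b|\ge8\epsilon_n\}.$$
The product of the first two factors is at least $\dot\mu(b)$, and $\mathsf d_n(-a,-b)=\mathsf d_n(a,b)$.

**Lemma 6.1 (Good Event).** *With probability at least $1-\delta$, for all $t\ge1$ we have $f^*\in\mathcal C_t$ and*
$$\sum_{s<t}\mathbb E_{x\sim q_s}\big[\mathsf d_n(f(x),f^*(x))\big]\le140L_n\qquad\text{for all }f\in\mathcal C_t,\ n\in\mathcal N.\tag{6}$$

**Theorem 6.2 (Regret Bound of `Screen-UCB`).** *Under Assumptions 1 and 2, there is $c=c(A,\alpha)$ such that the following holds with probability at least $1-\delta$. For all $T\ge1$, we have $R(T)\le R_{\mathrm{perm}}(T)+R_{\mathrm{trans}}$, where $N=\lceil2T/\kappa_*\rceil$ and*
$$R_{\mathrm{perm}}(T)=\min\Big\{\frac T{4\kappa_*},\ CB\sqrt{\gamma_N\big(\gamma_N+\log(N/\delta)\big)\frac T{\kappa_*}}\Big\},$$
$$R_{\mathrm{trans}}=\min\{\kappa_k(B),\kappa_{\mathcal X}\}\,\big(2B\log(1/\delta)\big)^{c}.$$
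*In particular, after enlarging $c$, we have $\mathfrak T(k,B)\le(2B)^c\kappa_k(B)$.*

**Discussion.** The permanent term has the order stated in (1), with the information gain evaluated at the effective horizon $N\le T$. The transient term does not depend on $T$. Its exponential part is at most $\kappa_{\mathcal X}$ and, by Theorem 5.1, at most $e^{o(B)}$. The next section shows that this exponential part is optimal.

## 7 Lower Bounds

A learner cannot adapt until it sees a non-zero reward. Our lower bounds use this observation, as do Dong et al. (2019), in the following form.

**Lemma 7.1.** *Let $f^*$ be drawn from a prior on $\mathcal F$ such that $\mu_*\ge m$ always and $\sup_x\mathbb E\,\mu(f^*(x))\le p\le m/8$. For every $T\le1/(4p)$ and every learner, some realization of $f^*$ gives $R(T)\ge T\mu_*/2$ with probability at least $1/2$. Consequently, $\mathfrak T(k,B)\ge m/(32p)$.*

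**Theorem 7.2 (Optimal Transient Regret).** *Let $\boldsymbol\lambda$ be an eigendecay with $\lambda_j=O(j^{-\beta})$ for some $\beta>1$.*

*(i) There is $c=c(\boldsymbol\lambda)$ such that $\mathfrak T(k,B)\le(2B)^ce^{H_{\boldsymbol\lambda}(B)}$ for all $k\in\mathcal K(\boldsymbol\lambda)$ and $B\ge1$.*

*(ii) There are a continuous kernel $k\in\mathcal K(\boldsymbol\lambda)$ on $[0,1]$, not depending on $B$, and horizons $T_B=e^{(1-o(1))H_{\boldsymbol\lambda}(B)}$ with the following property. For all large $B$, every $T\le T_B$, and every learner, some $f^*\in\mathcal F$ with $\kappa_*=4$ gives $R(T)\ge T/4$ with probability at least $1/2$.*

*Therefore,*
$$\log\sup_{k\in\mathcal K(\boldsymbol\lambda)}\mathfrak T(k,B)\;\sim\;H_{\boldsymbol\lambda}(B),\qquad B\to\infty.$$
*For $\lambda_j\sim\Lambda j^{-\beta}$, the right side is asymptotic to $c_\beta(\Lambda B^2)^{1/(\beta+1)}$.*

The hard kernel has a product of spheres of growing dimension as its feature set. It limits possible improvements of (1) in two ways.

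- If $\beta>2$, then $\gamma_T\sqrt T+\gamma_T^2$ is polynomially smaller than $T$, while $B=T_B^{o(1)}$. Hence no learner satisfies (1) with $\kappa_{\mathcal X}$ replaced by a power of $B$.
- If $\lambda_j\sim\Lambda e^{-aj}$, then $\gamma_T=O(\log^2T)$, yet the regret is linear for $B^{(1-o(1))\log B/(2a)}$ rounds. Hence no bound of the form $\mathrm{poly}(B,\gamma_T)\,T^{1-\varepsilon}$ holds.

Theorem 7.2 concerns the hardest kernel with a given eigendecay. The next result shows that the decoupling index is also the right quantity for each individual kernel, if the guarantee must hold on every subset of the decisions.

**Proposition 7.3.** *If $\kappa_k(B)\ge32$, there is a finite $\mathcal A\subseteq\mathcal X$ such that $\mathfrak T(k|_{\mathcal A},B)\ge\kappa_k(B)/128$.*

Restricting a kernel increases neither $\kappa_k$ nor $\gamma_n$, so Theorem 6.2 matches this bound up to a power of $B$. The eigenvalues alone, on the other hand, do not determine the transient of an individual kernel.

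**Proposition 7.4 (Same Eigenvalues, Different Transients).** *Let $\beta>1$ and $a_j=aj^{-\beta}$, with $a$ chosen so that $\sum_ja_j=1/2$. The stationary kernels on $[0,1]$*
$$k_1(x,x')=\tfrac12+\sum_{j\ge1}a_j\cos(2\pi j(x-x')),\qquad k_2(x,x')=\tfrac12+\sum_{j\ge1}a_j\cos(2\pi2^j(x-x'))$$
*have the same non-zero Mercer eigenvalues and trigonometric eigenfunctions. As $B\to\infty$,*
$$\mathfrak T(k_1,B)\le B^{O(1)},\qquad\mathfrak T(k_2,B)=\exp\big(\Theta(B^{2/(\beta+1)})\big).$$

The argument for $k_1$ applies to any kernel on $[0,1]^d$ that satisfies our assumptions and has a Hölder feature map. This includes the Matérn and squared exponential kernels in fixed dimension.

## 8 Conclusions

The exponential factor in the transient regret of logistic GKBs can be lowered to $e^{(1+o(1))H_{\boldsymbol\lambda}(B)}$, and no further over a class with given eigendecay. The lower bounds apply to any guarantee for general GKBs, since logistic rewards are a special case. The upper bound is proved only for logistic rewards, by an inefficient algorithm, and we have not optimized its polynomial factor. Extending it to other exponential families and attaining it efficiently remain open.

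## Appendix A. A Gaussian Energy Inequality

For $s\ge0$, let
$$\psi(s)=\min_{0\le\rho<1}\{s(1-\rho)+\iota(\rho)\}.$$
The minimizer $r(s)$ solves $\rho/(1-\rho^2)=s$. The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi'(s)=1-r(s)$.

**Lemma A.1.** *Let $Z,Z'$ be i.i.d. in $\mathbb R^D$ with $\mathbb EZ_j^2\le s_j$ for all $j$. Then*
$$\mathbb E\,e^{-|Z-Z'|^2/2}\ge\exp\Big(-\sum_j\psi(s_j)\Big).$$

*Proof.* Let $\chi(\xi)=\mathbb Ee^{i\langle\xi,Z\rangle}$ and let $\varphi$ be the standard Gaussian density. The left side equals $\int|\chi|^2\varphi$. Put $\rho_j=r(s_j)$, and let $q$ be the centered Gaussian density with covariance $\mathrm{diag}(1-\rho_j)$. By the inequalities of Jensen and Cauchy–Schwarz,
$$e^{-\frac12\sum_j(1-\rho_j)s_j}\le\mathbb E\,e^{-\frac12\sum_j(1-\rho_j)Z_j^2}=\int\chi q\le\Big(\int|\chi|^2\varphi\Big)^{1/2}\Big(\int\frac{q^2}\varphi\Big)^{1/2}.$$
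A coordinate with variance $v=1-\rho$ contributes the factor $(v(2-v))^{-1/2}=e^{\iota(\rho)}$ to $\int q^2/\varphi$. Squaring and rearranging gives the claim. ∎

**Lemma A.2.** *Let $b\ge2$, let $z$ be uniform on the unit sphere $\mathbb S^{b-1}\subset\mathbb R^b$, and let $x\in\mathbb S^{b-1}$. For every $s\ge0$,*
$$\mathbb E\,e^{-(b-1)s(1-\langle x,z\rangle)}\le e^{-(b-1)\psi(s)}.$$

*Proof.* The variable $U=\langle x,z\rangle$ has density proportional to $(1-u^2)^{(b-3)/2}$. Let $\omega\ge0$. The derivative of $(1-u^2)^{(b-1)/2}e^{\omega u}$ integrates to zero over $[-1,1]$, so
$$(b-1)\,\mathbb E[Ue^{\omega U}]=\omega\,\mathbb E[(1-U^2)e^{\omega U}].$$
Let $\varrho(\omega)=\frac d{d\omega}\log\mathbb Ee^{\omega U}\in[0,1)$. Jensen's inequality under the tilted law gives $(b-1)\varrho\le\omega(1-\varrho^2)$. Equivalently, $\varrho(\omega)\le r(\omega/(b-1))$, which is a bound of Amos (1974). Thus $\varrho(\omega)-1\le-\psi'(\omega/(b-1))$. Integrating over $\omega\in[0,(b-1)s]$ proves the lemma. ∎

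For $Z=\sqrt{(b-1)s}\,z$, the two lemmas place the energy between $e^{-b\psi(s)}$ and $e^{-(b-1)\psi(s)}$. This is why the constants in our upper and lower bounds agree.

## Appendix B. Proofs

### B.1 Proofs of Section 3

The minimizer $\rho=\rho(u)$ in the definition of $\Psi$ is increasing in $u$ and satisfies
$$u(1-\rho)=\frac\rho{1-\rho^2},\qquad u(1-\rho)^2=\frac{\rho}{1+\rho},\qquad\Psi'(u)=\frac{(1-\rho)^2}2.\tag{7}$$
In particular, $\Psi$ is concave and increasing, with $\Psi(0)=0$ and $\Psi'\le1/2$.

**Proof of Lemma 3.2.** Write $G(\tau)=\sum_j\Psi(\tau\lambda_j)$.

(i) By (7), $2(1+u)\Psi'(u)=(1-\rho)^2+\rho/(1+\rho)$. This is at most $1$ and at least $(1-\rho)^2+\rho/2\ge7/16$. Integration gives the bounds on $\Psi$. In (4), if $\tau\le B$, the first term is at least $B/2$. If $\tau\ge B$, then $G(\tau)\ge\frac J5\log(1+B\lambda_J)$ for every $J$. Hence $H_{\boldsymbol\lambda}(B)/\log B\to\infty$.

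(ii) The function $\Psi$ is increasing, and any fixed number of terms contributes $O(\log\tau)$ to $G$. Comparison with an integral therefore gives, as $\tau\to\infty$,
$$G(\tau)\sim\int_0^\infty\Psi(\tau\Lambda z^{-\beta})\,dz=(\tau\Lambda)^{1/\beta}\int_0^\infty\Psi'(u)u^{-1/\beta}\,du.$$
We integrate by parts, using $d\Psi'=-(1-\rho)\,d\rho$. The boundary terms vanish because $\Psi'(u)\le1/(2+2u)$. The last integral becomes $\frac\beta{\beta-1}\int_0^1u^{1-1/\beta}(1-\rho)\,d\rho$, which equals $I_\beta$ by (7).

Taking $\tau=B$ shows that $H_{\boldsymbol\lambda}(B)\le B$, so only $\tau\ge B/2$ matters in (4). Thus $H_{\boldsymbol\lambda}(B)$ is asymptotic to
$$\min_{\tau>0}\Big\{\frac{B^2}{2\tau}+I_\beta(\tau\Lambda)^{1/\beta}\Big\}=c_\beta(\Lambda B^2)^{1/(\beta+1)}.$$

(iii) For $u\ge1$, (7) shows that $u(1-\rho)^2$ lies between two positive constants. Hence $\Psi(u)=\frac14\log u+O(1)$ in that range. Together with $\Psi(u)\le u/2$, this gives $G(\tau)=(\log\tau)^2/(8a)+O(\log\tau)$. The choice $\tau=B^2$ gives the upper bound. For the lower bound, either $\tau\le B^2/\log^3B$ and the first term in (4) is at least $\frac12\log^3B$, or $G(\tau)\ge(1-o(1))(\log B)^2/(2a)$. ∎

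### B.2 Proofs of Section 5

**Proof of Theorem 5.1.** Let $e_j$ be orthonormal eigenvectors of $\Sigma_\nu$ for its positive eigenvalues $a_j^2=\sigma_j(\nu)$. Almost surely, $\phi(x)$ lies in their span. Put
$$X_j=\langle\phi(x),e_j\rangle,\qquad F_j=\langle f,e_j\rangle,\qquad b_j^2=\mathbb EF_j^2.$$
Then $\mathbb EX_j^2=a_j^2$ and $\sum_jb_j^2\le B^2$. Discard the coordinates with $b_j=0$, and set
$$Z_j=\frac12\Big(\sqrt{a_j/b_j}\,F_j+\sqrt{b_j/a_j}\,X_j\Big),\qquad\text{so that}\quad\mathbb EZ_j^2\le a_jb_j.$$
Primes denote the same quantities for $(f',x')$. Since $uv\le(u+v)^2/4$,
$$\big(f(x)-f(x')\big)+\big(f'(x')-f'(x)\big)=\sum_j(F_j-F_j')(X_j-X_j')\le|Z-Z'|^2.$$
One of the two brackets is therefore at most $|Z-Z'|^2/2$. As $\log\mu$ is increasing and $1$-Lipschitz,
$$\mu(f(x'))+\mu(f'(x))\ge m\,e^{-|Z-Z'|^2/2}.$$
The two terms on the left have the same mean, so Lemma A.1 yields
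$$\mathbb E\,\mu(f(x'))\ge\frac m2\exp\Big(-\sum_j\psi(a_jb_j)\Big).$$
Lemma C.3(a) now gives (5), and Lemma C.2 gives the bound for $\mathcal K(\boldsymbol\lambda)$. Finally, Lemmas 3.2(i) and C.1(c) give $\sum_j\Psi(n\sigma_j(\nu))\le\frac12\log\det(I+n\Sigma_\nu)\le3\gamma_n$. ∎

### B.3 Proofs of Section 6

**Proof of Lemma 6.1.** Fix $n\in\mathcal N$ and $h\in\mathcal G_n$, and let $g=\Pi_nf^*$. For $x$ with $|g(x)-h(x)|>2\epsilon_n$, let $a,b$ be the shifted values used in the test, and put
$$\mathsf h(x)=\mu(a\vee b)\,\mu(-(a\wedge b))\,\big(1-e^{-|a-b|/2}\big)^2=1-\Big(\sum_{y\in\{0,1\}}\sqrt{p_a(y)p_b(y)}\Big)^2.$$
For all other $x$, put $\mathsf h(x)=0$.

Suppose $a<b$. Then $f^*(x)\le a$, and $\sqrt{p_b(y)/p_a(y)}$ is increasing in $y$. Its mean under $p_{f^*(x)}$ is thus at most its mean under $p_a$, which is $\sqrt{1-\mathsf h(x)}\le1-\mathsf h(x)/2$. The case $a>b$ is symmetric. Hence
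$$\exp\Big(S_t^n(g,h)+\frac12\sum_{s<t}\mathbb E_{q_s}\mathsf h\Big)$$
is a non-negative supermartingale. We have $\sum_n|\mathcal G_n|e^{-L_n}\le\delta$. By Ville's inequality and a union bound, with probability at least $1-\delta$ the exponent is at most $L_n$ for all $t,n,h$.

On this event, $f^*\in\mathcal C_t$ for all $t$. If $f\in\mathcal C_t$ and $h=\Pi_nf$, then $S_t^n(g,h)=-S^n_t(h,g)\ge-L_n$. It follows that $\sum_{s<t}\mathbb E_{q_s}\mathsf h\le4L_n$.

It remains to compare $\mathsf h$ with $\mathsf d_n$. Suppose $u=|f(x)-f^*(x)|\ge8\epsilon_n$. Then the test is active at $x$. The values $a$ and $b$ are within $2\epsilon_n\le1/4$ of $f^*(x)$ and $f(x)$, respectively, and $|a-b|\ge u/2$. Since $1-e^{-u/4}\ge(1-e^{-1/4})\min\{1,u\}$,
$$\mathsf h(x)\ge e^{-1/2}(1-e^{-1/4})^2\,\mathsf d_n(f(x),f^*(x))\ge\tfrac1{35}\,\mathsf d_n(f(x),f^*(x)).$$
This proves (6). ∎

For the next lemma, let $M$ be the least integer $n\ge2$ with $n>60B^2\gamma_n$. Let $n_1$ be the least $n$ with $8\epsilon_n\le M^{-1/2}$, so that $n_1\in\mathcal N$. Under Assumption 2, the numbers $M,n_0,n_1$ are at most $(2B)^c$ for some $c=c(A,\alpha)$. For $\ell\le0$, set
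$$\theta_\ell=\max\Big\{\frac{\mu(\ell)}{6\kappa_k(B)},\ \frac1{\kappa_{\mathcal X}}\Big\}\le\frac14.$$

**Lemma B.1 (Open Decisions Are Informative).** *If $U=\mathcal U_t(\ell)$ is non-empty, some $f\in\mathcal C_t$ satisfies*
$$\mathbb E_{x\sim\mathrm{Unif}(U)}\big[\mathsf d_{n_1}(f(x),f^*(x))\big]\ge\frac{\theta_\ell}{3M^3}.$$

*Proof.* Write $\theta=\theta_\ell$. For $x\in U$, choose $f_x,g_x\in\mathcal C_t$ with $f_x(x)\ge\ell+\frac12$ and $g_x(x)\le\ell-\frac12$. Split $U$ into
$$U_-=\{x\in U:\mu(f^*(x))<\theta\},\qquad U_+=\{x\in U:\mu(-f^*(x))<\theta\},$$
and the remainder $U_0$. One part contains at least a third of $U$. Let $x,x'$ be independent and uniform on that part. It suffices to find $h_x\in\mathcal C_t$, depending on $x$, with $\mathbb E\,\mathsf d_{n_1}(h_x(x'),f^*(x'))\ge\theta/M^3$.

*Case $U_-$.* Since $\mu(f^*(x))\ge1/\kappa_{\mathcal X}$, we must have $\theta=\mu(\ell)/(6\kappa_k(B))$. Applying (3) to $(f_x,x)$ with $m=\mu(\ell)$ gives $\mathbb E\,\mu(f_x(x'))\ge6\theta$. The event $\{\mu(f_x(x'))\ge3\theta\}$ contributes at least $3\theta$ to this mean. On that event, $f_x(x')-f^*(x')\ge\log3>1$ and $\mu(-f^*(x'))\ge1/2$. Hence $\mathsf d_{n_1}(f_x(x'),f^*(x'))\ge\mu(f_x(x'))/2$ there, and its mean is at least $3\theta/2$.

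*Case $U_+$.* We have $-g_x\in\mathcal F$ and $-g_x(x)\ge0\ge\ell$. The previous argument applies to $-g_x$ and $-f^*$.

*Case $U_0$.* We use an eluder-type argument (Russo and Van Roy, 2013). Choose $h_x\in\{f_x,g_x\}$ so that $u_x=h_x-f^*$ satisfies $|u_x(x)|\ge1/2$. We claim that every sequence $z_1,\dots,z_M$ in $U_0$ has indices $j<i$ with $|u_{z_i}(z_j)|\ge M^{-1/2}$.

Suppose not, and let $V_i=I+\sum_{j<i}\phi(z_j)\phi(z_j)^\top$. Then $\|u_{z_i}\|_{V_i}^2\le4B^2+1\le5B^2$, so $\frac14\le5B^2\|\phi(z_i)\|^2_{V_i^{-1}}$. Summing over $i$ with Lemma C.1(a) gives $M\le60B^2\gamma_M$, a contradiction.

Applying the claim to $M$ independent draws, a union bound gives $\Pr(|u_x(x')|\ge M^{-1/2})\ge2/M^2$. On this event, $\mathsf d_{n_1}(h_x(x'),f^*(x'))\ge\dot\mu(f^*(x'))/M\ge\theta/(2M)$. The mean is therefore at least $\theta/M^3$. ∎

**Proof of Theorem 6.2.** We work on the event of Lemma 6.1.

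*Levels.* When the level drops from $\ell+1$ to $\ell$, we have $f^*_{\max}\le\widetilde f_t(x_t)+\frac12<\ell+\frac52$. Thus, at every visited level, including $\ell=0$,
$$\mu_*\le e^3\mu(\ell).\tag{8}$$
In an optimistic round, $f^*(x_t)>\ell-1$. Otherwise, the pair $(\Pi_{n_0}\widetilde f_t,\Pi_{n_0}f^*)$ would have a representative $x\in\mathcal P_\ell$. It would satisfy $\widetilde f_t(x)\ge\ell+\frac34$ and $f^*(x)\le\ell-\frac34$, and so it would be open. With (8), every optimistic round therefore satisfies
$$\mu_*\le e^4\mu(f^*(x_t)).\tag{9}$$

*Screening rounds.* The screening rounds at level $\ell$ are consecutive, since $\mathcal U_t(\ell)$ decreases with $t$. Let $t<t'$ be two of them with $|\mathcal U_{t'}(\ell)|\ge|\mathcal U_t(\ell)|/2$. For $t\le s<t'$, we have $q_s\ge\frac12\mathrm{Unif}(\mathcal U_{t'}(\ell))$. Lemma B.1 at time $t'$ and (6) give
$$t'-t\le840M^3L_{n_1}/\theta_\ell.$$
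Moreover, $\log_2|\mathcal P_\ell|\le15\gamma_{n_0}$. So level $\ell$ has at most $C(1+\gamma_{n_0})M^3L_{n_1}/\theta_\ell$ screening rounds. Each costs at most $\mu_*$, and (8) gives $\mu_*/\theta_\ell\le C\min\{\kappa_k(B),\kappa_{\mathcal X}\}$. Summing over at most $B+3$ levels gives a bound of the form $R_{\mathrm{trans}}$.

*Optimistic rounds.* From now on, sums run over the optimistic rounds up to $T$. Let
$$w_t=\dot\mu(f^*(x_t)),\qquad\Delta_t=\mu_*-\mu(f^*(x_t)),\qquad u_t=\widetilde f_t-f^*,$$
and put $W=\sum_tw_t$ and $R'=\sum_t\Delta_t$. The identity $\mu(a)-\mu(b)=\mu(a)\mu(-b)(1-e^{b-a})$, together with (9) and optimism, gives
$$\Delta_t\le e^4w_t\min\{1,\ u_t(x_t)+2^{-t}\}.\tag{10}$$
Since $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, we also have
$$W\le T/\kappa_*+R'.\tag{11}$$

Let $n=\lceil W\rceil$, and suppose that $n\in\mathcal N$. As $|u_t|\le2B$,
$$w_su_t(x_s)^2\le4B^2\,\mathsf d_n(\widetilde f_t(x_s),f^*(x_s))+64\epsilon_n^2w_s.$$
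By (6), it follows that
$$\sum_{s<t}w_su_t(x_s)^2\le560B^2L_n+1024B^2\gamma_n\le765B^2L_n.$$
Put $v_s=\sqrt{w_s/L_n}\,\phi(x_s)$ and $V_t=I+\sum_{s<t}v_sv_s^\top$. Then $\|v_s\|\le1$ and $\|u_t\|_{V_t}^2\le770B^2$. By parts (a) and (c) of Lemma C.1,
$$\sum_tw_tu_t(x_t)^2\le770B^2L_n\sum_t\|v_t\|_{V_t^{-1}}^2\le CB^2L_n\gamma_{\lceil n/L_n\rceil}.$$
With (10) and the Cauchy–Schwarz inequality, we obtain
$$R'\le C+CB\sqrt{W\,L_n\,\gamma_{\lceil n/L_n\rceil}}.\tag{12}$$

*Putting all together.* Assumption 2 gives
$$\frac{L_n}n\le5An^{\alpha-1}+\frac{\log(2n^2/\delta)}n,\qquad\frac{L_n\gamma_{\lceil n/L_n\rceil}}n\le A\Big(\frac{L_n}n+\Big(\frac{L_n}n\Big)^{1-\alpha}\Big).$$
Hence there is $n_2\le(2B\log(1/\delta))^c$ such that $W\ge n_2$ implies both $n\in\mathcal N$ and, by (12), $R'\le W/5$.

If $W<n_2$, then (10) gives $R'\le e^4n_2$, which we absorb into $R_{\mathrm{trans}}$. If $W\ge n_2$, then (11) gives $W\le\frac54T/\kappa_*$. In this case $R'\le T/(4\kappa_*)$ and $n\le N$, so (12) yields $R'\le C+R_{\mathrm{perm}}(T)$. The bound on $\mathfrak T$ follows by taking $\delta=1/4$. ∎

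### B.4 Proofs of Section 7

**Proof of Lemma 7.1.** Let $\bar x_1,\dots,\bar x_T$ be the decisions the learner makes when all rewards are zero. They depend on its internal randomness but not on $f^*$. Hence $Y=\sum_t\mu(f^*(\bar x_t))$ satisfies $\mathbb EY\le Tp\le1/4$.

Given $f^*$ and the internal randomness, some reward up to time $T$ is non-zero with probability at most $Y$. Also, $\Pr(Y>4Tp)\le1/4$. So, with probability at least $1/2$, all rewards are zero and
$$R(T)=T\mu_*-Y\ge T(\mu_*-4p)\ge T\mu_*/2.$$
This holds on average over the prior, and therefore for some realization of $f^*$.

Now take $T=\lfloor1/(4p)\rfloor\ge1/(8p)$. The event above intersects the event in Definition 3.1. Since $1/\kappa_*\le\mu_*$, any admissible $Q$ satisfies $Q\ge T\mu_*/4\ge m/(32p)$. ∎

**Proof of Theorem 7.2.** Part (i) follows from Lemma C.2 and Theorems 5.1 and 6.2. We prove part (ii).

*The kernel.* Let $j_b=b(b+1)/2$. Block $b$ consists of the $b$ indices $j_{b-1}+1,\dots,j_b$. On $\mathcal S=\prod_{b\ge2}\mathbb S^{b-1}$, define
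$$k(x,x')=\lambda_1+\sum_{b\ge2}b\lambda_{j_b}\langle x_b,x'_b\rangle.$$
A feature map has the constant $\sqrt{\lambda_1}$ in block $1$ and the vector $\sqrt{b\lambda_{j_b}}\,x_b$ in block $b\ge2$. For every $\nu$, the compression of $\Sigma_\nu$ to block $b$ has trace $b\lambda_{j_b}$.

To check (2), write $J=j_{b-1}+i$ with $0\le i<b$. Remove the first $b-1$ blocks and the top $i$ eigendirections of the compression to block $b$. The remaining trace is at most
$$(b-i)\lambda_{j_b}+\sum_{b'>b}b'\lambda_{j_{b'}}\le\sum_{j>J}\lambda_j.$$
Thus $k\in\mathcal K(\boldsymbol\lambda)$.

The space $\mathcal S$ is compact, metrizable, connected, and locally connected, and $k$ is continuous on it. By the Hahn–Mazurkiewicz theorem, every such space is a continuous image of $[0,1]$. Composing $k$ with this surjection gives a continuous kernel on $[0,1]$ with the same set of feature vectors, and hence the same bandit problem. We continue on $\mathcal S$.

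*The prior.* Let $(s_j)$ be the sequence of Lemma C.3(b). Fix $b_0\ge2$ and put
$$\eta^2=\frac1{\lambda_1}\sum_{b\ge b_0}b\lambda_{j_b},\qquad\zeta=(1+\eta^2)^{-1/2},\qquad\omega_b=\zeta(b-1)s_{j_b}.$$
For $z\in\mathcal S$, define
$$f_z(x)=-\sum_{b\ge b_0}\omega_b\big(1-\langle x_b,z_b\rangle\big).$$
By the Cauchy–Schwarz inequality and the monotonicity of $s_j^2/\lambda_j$,
$$\|f_z\|^2\le\frac{(\sum_b\omega_b)^2}{\lambda_1}+\sum_b\frac{\omega_b^2}{b\lambda_{j_b}}\le(1+\eta^2)\sum_b\frac{\omega_b^2}{b\lambda_{j_b}}\le\sum_b\frac{b\,s_{j_b}^2}{\lambda_{j_b}}\le\sum_j\frac{s_j^2}{\lambda_j}=B^2.$$
The maximum of $f_z$ is $f_z(z)=0$, so $\mu_*=1/2$ and $\kappa_*=4$. We draw the components $z_b$ independently and uniformly.

*The reward probability.* We use $\mu(a)\le e^a$, Lemma A.2, and $\psi(\zeta s)\ge\zeta\psi(s)$. For every $x$,
$$-\log\mathbb E\,\mu(f_z(x))\ge\sum_{b\ge b_0}(b-1)\psi(\zeta s_{j_b})\ge\zeta\,\frac{b_0-1}{b_0+1}\sum_{b\ge b_0}(b+1)\psi(s_{j_b}).$$
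Block $b+1$ has $b+1$ indices, all larger than $j_b$. The sequence $(s_j)$ is non-increasing and bounded by $B$. So the last sum is at least
$$\sum_{j>j_{b_0}}\psi(s_j)\ge H_{\boldsymbol\lambda}(B)-j_{b_0}\psi(B).$$
Lemmas C.3(a) and 3.2(i) give $\psi(B)\le\frac12+\frac12\log(1+B^2)=o(H_{\boldsymbol\lambda}(B))$. Moreover, $\zeta(b_0-1)/(b_0+1)\to1$ as $b_0\to\infty$. Letting $b_0$ grow slowly enough with $B$, we obtain
$$\sup_x\mathbb E\,\mu(f_z(x))\le p_B=e^{-(1-o(1))H_{\boldsymbol\lambda}(B)}.$$
Lemma 7.1 with $m=1/2$ proves (ii) with $T_B=\lfloor1/(4p_B)\rfloor$. It also gives $\mathfrak T(k,B)\ge1/(64p_B)$. The final statements follow from part (i) and Lemma 3.2. ∎

**Proof of Proposition 7.3.** Write $\kappa=\kappa_k(B)$. By (3), there are $m$ and finitely many pairs $(f_i,x_i)$ with $\mu(f_i(x_i))\ge m$ such that
$$E(w)=\sum_{i,j}w_iw_j\,\mu(f_i(x_j))$$
has minimum at most $2m/\kappa$ over the simplex. We use first-order optimality at a minimizer $w$, as in Motzkin and Straus (1965). For every $j$ with $w_j>0$,
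$$\sum_iw_i\big(\mu(f_i(x_j))+\mu(f_j(x_i))\big)=2E(w)\le4m/\kappa.$$
Apply Lemma 7.1 on $\mathcal A=\{x_j:w_j>0\}$, with prior $w$ and $p=4m/\kappa$. ∎

**Proof of Proposition 7.4.** Both kernels have non-zero eigenvalues $\boldsymbol\lambda=(\frac12,\frac{a_1}2,\frac{a_1}2,\frac{a_2}2,\frac{a_2}2,\dots)$. Their feature maps consist of a constant and two-dimensional blocks of constant norm. The block argument in the proof of Theorem 7.2 shows that both belong to $\mathcal K(\boldsymbol\lambda)$. Theorem 7.2(i) then gives the upper bound for $k_2$.

For $k_1$, let $\vartheta=\min\{1,(\beta-1)/2\}$. From $1-\cos v\le2|v|^\vartheta$, we get $\|\phi(x)-\phi(x')\|^2=O(|x-x'|^\vartheta)$. So $[0,1]$ splits into $n=B^{O(1)}$ intervals on each of which every $f\in\mathcal F$ varies by at most $1$. Two i.i.d. decisions fall in the same interval with probability at least $1/n$. Hence $\kappa_{k_1}(B)\le en$, and Theorem 6.2 applies.

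For the lower bound on $k_2$, let $D=\lfloor(B^2/(2+1/a))^{1/(\beta+1)}\rfloor$ and
$$f_z(x)=-\sum_{j\le D}\big(1-\cos(2\pi2^j(x-z))\big),\qquad z\sim\mathrm{Unif}[0,1].$$
Then $\max f_z=0$ and $\|f_z\|^2\le2D^2+\sum_{j\le D}1/a_j\le B^2$. Since $e^v\le\cosh1+v\sinh1$ on $[-1,1]$, we can bound $e^{f_z}$ by a Riesz product:
$$\mathbb E\,e^{f_z(x)}\le e^{-D}\int_0^1\prod_{j\le D}\big(\cosh1+\cos(2\pi2^j(x-z))\sinh1\big)\,dz=\Big(\frac{\cosh1}e\Big)^D\le e^{-D/2}.$$
The equality holds because no non-empty signed sum of distinct powers of two vanishes. Lemma 7.1 gives $\mathfrak T(k_2,B)\ge e^{D/2}/64$ for large $B$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** *Under Assumption 1, the following hold for every $n\ge1$.*

*(a) If $\|v_s\|\le1$ and $V_t=I+\sum_{s<t}v_sv_s^\top$, then $\sum_{t\le n}\|v_t\|^2_{V_t^{-1}}\le\frac32\log\det V_{n+1}$.*

*(b) Some $V=I+\sum_{s\le n}\phi(x_s)\phi(x_s)^\top$ satisfies $\sup_x\|\phi(x)\|^2_{V^{-1}}\le4\gamma_n/n$.*

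*(c) If $S=\sum_iw_i\phi(z_i)\phi(z_i)^\top$ is a finite sum with $w_i\ge0$ and $\sum_iw_i\le n$, then $\log\det(I+S)\le6\gamma_n$.*

*(d) $\mathcal F$ has a sup-norm net of radius $4B\sqrt{\gamma_n/n}$ and cardinality at most $e^{5\gamma_n}$.*

*Proof.* (a) This is the elliptic potential lemma (Abbasi-Yadkori et al., 2011). We have $\log\det V_{n+1}=\sum_t\log(1+\|v_t\|^2_{V_t^{-1}})$, and $z\le\frac32\log(1+z)$ on $[0,1]$.

(b) Choose the $x_s$ greedily, so that $\|\phi(x_s)\|^2_{V_s^{-1}}$ is at least $3/4$ of its supremum over $\mathcal X$. These suprema decrease with $s$. By (a), the final one is at most $\frac43\cdot3\gamma_n/n$.

(c) With $V$ from (b),
$$\log\det(I+S)\le\log\det(V+S)\le\log\det V+\operatorname{tr}(V^{-1}S)\le2\gamma_n+4\gamma_n.$$

(d) Let $E$ be spanned by the eigenvectors of $V$ with eigenvalue above $2$. Its dimension satisfies $D\le2\gamma_n/\log2\le3\gamma_n$. Take a maximal $B$-separated subset of $\mathcal F\cap E$ in the norm $\|\cdot\|_V$. The open $V$-balls of radius $B/2$ around its points are disjoint and lie in the Hilbert ball of radius $3B/2$. Comparing volumes in $E$, the subset has at most $3^D(\det V)^{1/2}\le e^{5\gamma_n}$ points.

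The component of $f\in\mathcal F$ orthogonal to $E$ has squared $V$-norm at most $2B^2$. So $f$ is within $V$-distance $\sqrt3B\le2B$ of the subset. Part (b) converts this into the sup-norm bound. ∎

**Lemma C.2.** *Let $k\in\mathcal K(\boldsymbol\lambda)$. Let $\Phi$ be concave, non-decreasing, and differentiable on $[0,\infty)$, with $\Phi(0)=0$. Then $\sum_j\Phi(\sigma_j(\nu))\le\sum_j\Phi(\lambda_j)$ for all $\nu$. In particular, $\gamma_n\le\frac12\sum_j\log(1+n\lambda_j)$, which is $O(n^{1/\beta})$ if $\lambda_j=O(j^{-\beta})$ with $\beta>1$.*

*Proof.* The sequence $c_j=\Phi'(\lambda_j)$ is non-negative, non-decreasing, and bounded. With $c_0=0$, concavity and (2) give
$$\sum_j\big(\Phi(\sigma_j)-\Phi(\lambda_j)\big)\le\sum_jc_j(\sigma_j-\lambda_j)=\sum_{J\ge0}(c_{J+1}-c_J)\sum_{j>J}(\sigma_j-\lambda_j)\le0.$$
For the second claim, take $\Phi(\sigma)=\log(1+n\sigma)$ and let $\nu$ be the empirical law of $x_1,\dots,x_n$. The rate follows by comparison with an integral. ∎

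**Lemma C.3.** *(a) For $a,b\ge0$ and $\tau>0$, we have $\psi(ab)\le b^2/(2\tau)+\Psi(\tau a^2)$.*

*(b) For every $B>0$, there is a positive sequence $(s_j)$ such that both $s_j$ and $s_j^2/\lambda_j$ are non-increasing, and*
$$\sum_j\frac{s_j^2}{\lambda_j}=B^2,\qquad\sum_j\psi(s_j)=H_{\boldsymbol\lambda}(B).$$

*Proof.* (a) We have $ab(1-\rho)\le b^2/(2\tau)+\tau a^2(1-\rho)^2/2$. Add $\iota(\rho)$ and minimize over $\rho$.

(b) The function of $\tau$ in (4) is continuously differentiable, since $\Psi'\le1/2$ and $\boldsymbol\lambda$ is summable. It diverges as $\tau\to0$ and as $\tau\to\infty$. Let $\tau$ be a minimizer and let $\rho_j=\rho(\tau\lambda_j)$, which is non-increasing in $j$. Stationarity reads
$$B^2=\tau^2\sum_j\lambda_j(1-\rho_j)^2.$$
Set $s_j=\tau\lambda_j(1-\rho_j)$, so that $\sum_js_j^2/\lambda_j=B^2$. By (7), $s_j=\rho_j/(1-\rho_j^2)$ and $s_j^2/\lambda_j=\tau\rho_j/(1+\rho_j)$. Both are non-increasing. Finally, $r(s_j)=\rho_j$, and therefore
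$$\sum_j\psi(s_j)=\sum_j\big(\tau\lambda_j(1-\rho_j)^2+\iota(\rho_j)\big)=\frac{B^2}{2\tau}+\sum_j\Psi(\tau\lambda_j)=H_{\boldsymbol\lambda}(B).\qquad∎$$
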